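# A Statistical-Computational Gap for Offline Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that polynomial running time has a statistical price in tabular two-player zero-sum Markov games. Consider a $\gamma$-discounted game with $S$ states and $A$ and $B$ actions, and offline data with unilateral concentrability at most $C$. We construct an estimator that finds an $\varepsilon$-approximate Nash equilibrium with probability $1-\delta$ from
$$\widetilde O\left(\frac{C\,\big(S(A+B)+\log(1/\delta)\big)}{(1-\gamma)^3\varepsilon^2}\right)$$
samples, whether these are independent or adaptively collected. Our main result is that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner of stationary policies matches this rate. For adaptively collected data, the optimal exponent of $S$ rises from one to two. For independent data, the product $S\log(1/\delta)$ in the bound of Yan, Li, Chen and Fan cannot be lowered to $S^{1-\alpha}\log(1/\delta)$ for any $\alpha>0$, even at the expense of an arbitrary polynomial burn-in cost. Both lower bounds hold for turn-based games with at most three actions per player, and pessimistic value iteration attains both exponents.

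**Keywords:** zero-sum Markov games, offline RL, unilateral coverage, adaptively collected data, statistical-computational gap

## 1 Introduction

Tabular two-player zero-sum Markov games are usually regarded as the part of multi-agent reinforcement learning (RL) in which statistical and computational efficiency are compatible. They have stationary equilibria, and value iteration approximates one by solving a sequence of matrix games (Shapley, 1953).

The offline theory supports this view. Suppose the data cover all unilateral deviations from an equilibrium with concentrability at most $C$ (Cui and Du, 2022a). Yan, Li, Chen and Fan (2022) proved that a pessimistic form of value iteration, VI-LCB-Game, has duality gap at most $\varepsilon$ with probability $1-\delta$ once the number $N$ of independent samples satisfies
$$N\gtrsim \frac{C\,S(A+B)}{(1-\gamma)^3\varepsilon^2}\log\frac N\delta. \tag{1.1}$$
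They also showed that $C$ may be replaced by a smaller, clipped coefficient, for which they gave a nearly matching lower bound on the expected gap.

**Confidence levels and adaptive data.** That lower bound leaves room for two improvements. First, (1.1) multiplies the size of the game by $\log(1/\delta)$, whereas optimal rates in statistics often add the two. Second, (1.1) assumes independent samples, whereas the players who produce a dataset typically react to what they have seen. We ask whether an algorithm can achieve additive dependence on $\log(1/\delta)$, and whether it can keep linear dependence on $S$ when the data are adaptive.

**An overview of main results.** Both improvements are statistically possible. Neither is possible in polynomial time for a learner that returns stationary policies, unless $\mathsf{NP}=\mathsf{RP}$. The table shows the dependence on $S$ and $\delta$, with the other parameters suppressed.

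| Data | Unrestricted time | Polynomial time | Impossible in polynomial time, for any $\alpha>0$ |
|---|---|---|---|
| Adaptive | $S+\log\frac1\delta$ (Theorem 1a) | $S^2+S\log\frac1\delta$ (Theorem 1b) | $S^{2-\alpha}\,\mathrm{poly}(1/\delta)$ (Theorem 2) |
| Independent | $S+\log\frac1\delta$ (Theorem 1a) | $S\log\frac1\delta$ (Yan et al., 2022) | $\mathrm{poly}(S)+S^{1-\alpha}\log\frac1\delta$ (Theorem 3) |

The obstruction is the same in both rows. A few transition estimates may be badly wrong, and the learner cannot tell which. It must therefore find a policy that the opponent cannot steer into any single lightly sampled state. We show that this task is NP-hard, even when the permitted visiting probability exceeds the optimal one by a factor of $S^{1-\alpha}$.

**Notation.** We write $H=1/(1-\gamma)$ and $[k]=\{1,\dots,k\}$. The symbol $x=(s,a,b)$ denotes an element of $\mathcal X=\mathcal S\times\mathcal A\times\mathcal B$. The notation $\widetilde O$ hides powers of $\log(NSAB)$, but never $\log(1/\delta)$.

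## 2 Problem formulation

### 2.1 Preliminaries

**Zero-sum two-player Markov games.** A game has a state space $\mathcal S$ and action spaces $\mathcal A,\mathcal B$ for the max-player and the min-player, of sizes $S,A,B$. It has transition distributions $P_x$ on $\mathcal S$, deterministic rewards $r(x)\in[0,1]$, a discount factor $\gamma\in[1/2,1)$ and an initial distribution $\rho$. It is *turn-based* if at each state at most one player's action matters.

**Policies, values and occupancy distributions.** Policies $\mu$ and $\nu$ are stationary and may be randomized. Let $V^{\mu,\nu}(s)$ be the expected discounted reward from $s$, and put
$$V^{\mu,\star}=\min_\nu V^{\mu,\nu},\qquad V^{\star,\nu}=\max_\mu V^{\mu,\nu},\qquad V(\rho)=\mathbb E_{s\sim\rho}V(s).$$
The occupancy distribution from $\rho$ is
$$d^{\mu,\nu}(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P\big((s_t,a_t,b_t)=x\big).$$

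**Nash equilibrium.** A pair $(\mu^\star,\nu^\star)$ is an equilibrium if $V^{\mu,\nu^\star}\le V^{\mu^\star,\nu^\star}\le V^{\mu^\star,\nu}$ at every state, for all $\mu,\nu$. Its value is denoted by $V^\star$. The duality gap
$$\mathrm{Gap}(\mu,\nu)=V^{\star,\nu}(\rho)-V^{\mu,\star}(\rho)$$
is the sum of the nonnegative terms $V^\star(\rho)-V^{\mu,\star}(\rho)$ and $V^{\star,\nu}(\rho)-V^\star(\rho)$.

### 2.2 Offline dataset

A *logger* produces $N$ samples $(x_i,r(x_i),s_i')$. At step $i$ it chooses a distribution $p_i$ on $\mathcal X$, as a function of the earlier samples and an independent random seed. It then draws $x_i\sim p_i$ and a fresh transition $s_i'\sim P_{x_i}$. It cannot alter or discard a sample. Define
$$d_{\mathsf b}=\frac1N\sum_{i=1}^Np_i.$$
The logger is *independent* if all $p_i$ equal one fixed distribution, which is the model of Yan et al. (2022). A general logger is called *adaptive*. As in that model, the way the data are collected may depend on the game and is unknown to the learner.

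**Assumption 1 (Unilateral concentrability).** There is an equilibrium $(\mu^\star,\nu^\star)$ such that, almost surely,
$$d^{\mu^\star,\nu}(x)\le C\,d_{\mathsf b}(x)\quad\text{and}\quad d^{\mu,\nu^\star}(x)\le C\,d_{\mathsf b}(x)\qquad\text{for all }x,\mu,\nu .$$

A *learner* is a randomized algorithm that receives the data and $(S,A,B,\gamma,\rho,C,\varepsilon,\delta)$, and returns a pair of stationary policies as tables. It has *sample complexity* $f$ for a class of loggers if its gap is at most $\varepsilon$ with probability at least $1-\delta$ whenever Assumption 1 holds and $N\ge f$. It is *polynomial-time* if its running time is polynomial in its input length and in $S,A,B,H,1/\varepsilon$.

## 3 Algorithm and main theory

### 3.1 Algorithm design

**The empirical Markov game.** Let $N(x)$ be the number of samples at $x$. When $N(x)\ge1$, let $\widehat P_x$ be their empirical next-state distribution. For $V\in[0,H]^S$, let $\sigma_x(V)$ and $\widehat\sigma_x(V)$ be the standard deviations of $V$ under $P_x$ and $\widehat P_x$.

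**Pessimistic Bellman operators.** We let each triple have its own confidence parameter $z_x>0$. For $N(x)\ge1$, define the Bernstein-style penalty
$$\beta_x(V;z)=\min_{0<\lambda\le1/(2H)}\left\{\lambda\,\widehat\sigma_x^2(V)+\frac{z_x}{\lambda N(x)}\right\},$$
and set
$$Q_z(V)(x)=\max\Big\{0,\ r(x)+\gamma\big(\widehat P_xV-\beta_x(V;z)\big)\Big\}.$$
For $N(x)=0$, set $Q_z(V)(x)=0$. The operator
$$(\mathcal T_z^\mu V)(s)=\min_b\sum_a\mu(a\mid s)\,Q_z(V)(s,a,b)$$
has a unique fixed point $W_z^\mu\in[0,H]^S$ (Lemma 1).

**Sharing a confidence budget.** Put
$$L=25\log(4NSAB),\qquad \Lambda=50S\log(N+1)+50\log(6/\delta).$$
We consider two families of confidence parameters:
$$\mathcal Z_{\mathsf{shared}}=\Big\{z\in[L,\infty)^{\mathcal X}:\ \sum_x(z_x-L)\le\Lambda\Big\},\qquad \mathcal Z_{\mathsf{uniform}}=\{(L+\Lambda)\mathbf 1\}.$$
The first divides the budget $\Lambda$ among the triples. The second charges all of it to every triple.

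**Final output.** Given either family $\mathcal Z$, return a policy $\widehat\mu$ that solves
$$\max_\mu\ \min_{z\in\mathcal Z}W_z^\mu(\rho) \tag{3.1}$$
to accuracy $1/N$. Obtain $\widehat\nu$ in the same way after exchanging the players and replacing $r$ by $1-r$. For $\mathcal Z_{\mathsf{shared}}$, problem (3.1) can be solved by exhaustive search over a fine grid. For $\mathcal Z_{\mathsf{uniform}}$, value iteration solves it.

### 3.2 Theoretical guarantees

The following upper bounds are proved in Appendix A.

**Theorem 1.** *Consider any logger satisfying Assumption 1 and any $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\mathrm{Gap}(\widehat\mu,\widehat\nu)\le c\sqrt{\frac{CH^3\Gamma}{N}},$$
*where $c$ is a universal constant and*

*(a) $\Gamma=S(A+B)L+\Lambda$ for $\mathcal Z_{\mathsf{shared}}$;*

*(b) $\Gamma=S(A+B)(L+\Lambda)$ for $\mathcal Z_{\mathsf{uniform}}$, in which case the learner is polynomial-time.*

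Part (a) gives the rate in the abstract. Linear dependence on $S$ is necessary, as one sees from $S$ equally likely absorbing states, each with an unknown rewarding action.

We now state the main results, which are proved in Appendix C.

**Theorem 2 (Adaptive data).** *Suppose $\mathsf{NP}\ne\mathsf{RP}$. For every $\alpha\in(0,1)$ and every integer $K\ge1$, no polynomial-time learner has sample complexity*
$$\Big(\frac{CH}{\varepsilon\delta}\Big)^K S^{2-\alpha} \tag{3.2}$$
*for adaptive loggers. This holds even for turn-based games with $A=3$ and $B=2$, and for loggers that collect two batches and adapt only between them.*

**Theorem 3 (Independent data).** *Suppose $\mathsf{NP}\ne\mathsf{RP}$. For every $\alpha\in(0,1)$ and every integer $K\ge1$, no polynomial-time learner has sample complexity*
$$\Big(\frac{CH}{\varepsilon}\Big)^K\Big(S^K+S^{1-\alpha}\log\frac1\delta\Big) \tag{3.3}$$
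*for independent loggers. This holds even for turn-based games with $A=3$ and $B=2$.*

**Remark 1.** Since $K$ is arbitrary, the loss in $S$ cannot be traded for worse polynomial dependence on coverage, horizon or accuracy. The hard instances have $H=O(\log S)$, while $C$ and $1/\varepsilon$ are at most an arbitrarily small power of $S$. Both theorems also apply to the clipped coefficient of Yan et al. (2022), which is at most $C$.

**Remark 2.** The reduction uses a state that holds two symbols, one chosen by the opponent and one drawn at random, without recording which is which. To prevent steering, the max-player must keep the random symbol. A stationary policy can do this reliably only if its earlier choices encode a satisfying assignment of a given formula. Composing a constant number of these gadgets produces a steering ratio close to $S$.

These results compare with earlier work as follows.

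- The bounds of Yan et al. (2022) and Cui and Du (2022b) assume independent samples and multiply $S$ by $\log(1/\delta)$. For the unclipped coefficient, Theorem 1(a) removes both restrictions and retains the factors $A+B$ and $H^3$ of (1.1).
- By Theorem 3, the exponent of $S$ multiplying $\log(1/\delta)$ in (1.1) is nevertheless optimal among polynomial-time learners.
- For adaptive data, Madhow et al. (2023) obtain uniform policy evaluation bounds with a factor $\sqrt S$ at every state-action pair. Theorem 1(b) pays the same factor. Theorem 2 shows that in games no polynomial-time learner avoids the resulting loss by any power of $S$.

## 4 Related works

**Offline RL and Markov games.** Cui and Du (2022a) and Zhong et al. (2022) identified the role of unilateral coverage. Our upper bound uses the deterministic best response and the self-bounding variance argument of Yan et al. (2022), the latter following Li et al. (2024). Pessimism over a global confidence set appears in Uehara and Sun (2022) and Zhang, Bai and Jiang (2023). Such methods naturally add $\log(1/\delta)$ to a log-covering number, which for tabular classes is at least of order $SAB$. Recent fast rates for KL-regularized games (Chen et al., 2026) concern a different objective.

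**Adaptively collected data.** Jin, Yang and Wang (2021) allow adaptive experimenters in linear MDPs. Madhow et al. (2023) study the tabular case, and recover optimal learning rates under uniform coverage by discarding samples. We use their representation of the data by independent tapes. Hardt and Ullman (2014) prove cryptographic hardness of answering adaptive statistical queries. Like their adversary, our logger knows the underlying distribution; Elder (2016) examines this asymmetry.

**Computational lower bounds.** NP-hardness of learning with a prescribed output class goes back to Pitt and Valiant (1988). Tradeoffs between time and sample size appear in Decatur, Goldreich and Ron (1999), and Blanc et al. (2025) derive such tradeoffs from NP-hardness. Kane et al. (2022) establish a gap for RL with linear function approximation.

Planning is known to be hard in games with several objectives (Chen et al., 2013) and under coupled uncertainty (Mannor, Mebel and Xu, 2012; Wiesemann, Kuhn and Rustem, 2013). Our shared budget is related to the deviation budget of Mannor et al. These results concern particular optimization problems, which a learner need not solve.

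Theorem 3 also contrasts with heavy-tailed mean estimation. There, additive dependence on dimension and confidence (Lugosi and Mendelson, 2019) is attainable in polynomial time (Hopkins, 2020).

## 5 Discussion

We have determined the exponent of $S$ that polynomial-time learners must pay in two offline settings, assuming $\mathsf{NP}\neq\mathsf{RP}$. In both, it exceeds the statistical exponent by one. Three questions remain.

First, our lower bounds concern stationary policies, the output class of Yan et al. (2022) and of Theorem 1. In our instances, a policy that remembers its last choice of literal can prevent steering without solving the formula. We do not know whether memory closes the gap in general. Second, we do not know whether Theorem 2 holds for loggers with no prior knowledge of the game. Third, we have not determined the optimal joint dependence on $S$, $A$ and $B$ for polynomial-time learners.

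## A Proof of Theorem 1

We first establish properties of the operators. We then show that the estimation errors fit within one shared budget, and finally bound the loss of the max-player.

### A.1 Step 1: properties of the operators

**Lemma 1.** *The map $Q_z:[0,H]^S\to[0,H]^{\mathcal X}$ is monotone, $\gamma$-Lipschitz in the sup norm, and nonincreasing in $z$. Hence $\mathcal T_z^\mu$ is a monotone contraction, and $W_z^\mu$ is nonincreasing in $z$. With $u=z_x/N(x)$,*
$$\widehat\sigma_x(V)\sqrt u+Hu\le\beta_x(V;z)\le2\widehat\sigma_x(V)\sqrt u+2Hu. \tag{A.1}$$
*For $\mathcal Z_{\mathsf{uniform}}$, problem (3.1) can be solved to accuracy $1/N$ in polynomial time.*

### A.2 Step 2: concentration and pessimism

**Lemma 2.** *With probability at least $1-\delta/2$, the following holds. For every $V\in[0,H]^S$ there is $z^V\in\mathcal Z_{\mathsf{shared}}$ such that, for all $x$ with $N(x)\ge1$ and with $u=z_x^V/N(x)$,*
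$$|(\widehat P_x-P_x)V|\le\widehat\sigma_x(V)\sqrt u+Hu,\qquad \widehat\sigma_x(V)\le2\sigma_x(V)+H\sqrt u. \tag{A.2}$$

For a deterministic policy $\nu$, define
$$\mathcal X_\nu=\{(s,a,\nu(s)):s\in\mathcal S,\ a\in\mathcal A\},\qquad \mathcal U_\nu=\{x\in\mathcal X_\nu:N(x)<Nd_{\mathsf b}(x)/4\}.$$

**Lemma 3.** *With probability at least $1-\delta/4$, every deterministic $\nu$ satisfies $d_{\mathsf b}(\mathcal U_\nu)\le4\Gamma/N$.*

Work on the events of these two lemmas. Fix any $\mu$, and take $V=V^{\mu,\star}$ and $z=z^V$. By (A.1) and (A.2), we have $Q_z(V)(x)\le r(x)+\gamma P_xV$ for all $x$. Thus $\mathcal T_z^\mu V\le V$, and iterating the operator gives $W_z^\mu\le V$. Since $z\le(L+\Lambda)\mathbf 1$, both families satisfy
$$\min_{z\in\mathcal Z}W_z^\mu(\rho)\le V^{\mu,\star}(\rho)\qquad\text{for every }\mu.$$
The definition of $\widehat\mu$ now gives
$$V^\star(\rho)-V^{\widehat\mu,\star}(\rho)\le\max_{z\in\mathcal Z}\big\{V^\star(\rho)-W_z^{\mu^\star}(\rho)\big\}+\frac1N. \tag{A.3}$$

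### A.3 Step 3: bounding the duality gap

Fix $z\in\mathcal Z$ and write $W=W_z^{\mu^\star}$. Let $\nu(s)$ attain the minimum in $(\mathcal T_z^{\mu^\star}W)(s)$. Set $\pi=(\mu^\star,\nu)$, $d=d^\pi$, $\sigma_x=\sigma_x(W)$ and $\eta=C\Gamma/N$. Define
$$e_x=\max\{0,\ r(x)+\gamma P_xW-Q_z(W)(x)\}\in[0,H],\qquad E=\sum_xd(x)e_x.$$
With a superscript $\pi$ denoting the average over actions, we have
$$W\ge r^\pi+\gamma P^\pi W-e^\pi. \tag{A.4}$$
The state marginal of $d$ is $(1-\gamma)\rho^\top(I-\gamma P^\pi)^{-1}$. Therefore
$$V^\star(\rho)-W(\rho)\le V^\pi(\rho)-W(\rho)\le HE. \tag{A.5}$$

**Bounding $E$ by a variance.** For $N(x)\ge1$, put $u_x=(z_x+z_x^W)/N(x)$. Inequalities (A.1) and (A.2) yield
$$e_x\le3\widehat\sigma_x(W)\sqrt{u_x}+3Hu_x\le6\sigma_x\sqrt{u_x}+6Hu_x.$$
The distribution $d$ is supported on $\mathcal X_\nu$, which has $SA$ elements. Assumption 1 and Lemma 3 give
$$d(\mathcal U_\nu)\le4\eta,\qquad \sum_{x\notin\mathcal U_\nu:\,d(x)>0}d(x)u_x\le\frac{4C}N\sum_{x\in\mathcal X_\nu}(z_x+z_x^W)\le8\eta.$$
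By the Cauchy–Schwarz inequality,
$$E\le52H\eta+6\sqrt{8\eta\sum\nolimits_xd(x)\sigma_x^2}. \tag{A.6}$$

**Bounding the variance by $E$.** On $[0,H]$, the function $\psi(y)=y(2H-y)$ is concave, nondecreasing and $2H$-Lipschitz, with $\psi(0)=0$ and $\psi\le H^2$. Also, $\sigma_x^2=\psi(P_xW)-P_x\psi(W)$. Concavity and (A.4) imply
$$\gamma(\sigma^2)^\pi\le\psi(\gamma P^\pi W)-\gamma P^\pi\psi(W)\le(I-\gamma P^\pi)\psi(W)+2He^\pi.$$
Averaging over the state marginal of $d$ gives $\gamma\sum_xd(x)\sigma_x^2\le H+2HE$. Since $\gamma\ge1/2$, the sum is at most $4H(1+E)$.

**Putting the bounds together.** Substituting into (A.6) and using the AM–GM inequality,
$$E\le52H\eta+34\sqrt{H\eta(1+E)}\le630H\eta+34\sqrt{H\eta}+E/2.$$
If $H\eta\le1$, then $HE\le1328\sqrt{H^3\eta}$. Since $C\ge1$, we also have $1/N\le\sqrt{H^3\eta}$. Thus (A.3) and (A.5) bound the max-player's loss by $1329\sqrt{H^3\eta}$. If $H\eta>1$, this bound holds because the loss is at most $H$.

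The argument for the min-player uses the same event from Lemma 2 and a second application of Lemma 3. The total failure probability is at most $\delta$. ∎

## B Auxiliary lemmas for Theorem 1

### B.1 Proof of Lemma 1

For $\lambda\le1/(2H)$, the partial derivatives of $V\mapsto\widehat P_xV-\lambda\widehat\sigma_x^2(V)$ are
$$\widehat P_x(s')\big[1-2\lambda\big(V(s')-\widehat P_xV\big)\big].$$
On $[0,H]^S$ they are nonnegative and sum to one. The map is therefore monotone and 1-Lipschitz. Subtracting $z_x/(\lambda N(x))$ and maximizing over $\lambda$ preserves both properties. This proves monotonicity and contraction. The range of $Q_z$ follows from $1+\gamma H=H$, and its monotonicity in $z$ is immediate.

Every admissible $\lambda$ satisfies $\lambda\widehat\sigma_x^2+u/\lambda\ge\max\{2\widehat\sigma_x\sqrt u,\,2Hu\}$, which gives the lower bound in (A.1). Choosing $\lambda=\min\{\sqrt u/\widehat\sigma_x,\,1/(2H)\}$ gives the upper bound.

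For a single $z$, let $V_0=0$, and let $V_{t+1}(s)$ be the value of the matrix game $Q_z(V_t)(s,\cdot,\cdot)$. These iterates are nondecreasing, and for every $\mu$,
$$V_t\ge(\mathcal T_z^\mu)^t\,0\ge W_z^\mu-\gamma^tH.$$
If $\widehat\mu$ is maximin for $Q_z(V_t)$ at every state, then $\mathcal T_z^{\widehat\mu}V_t=V_{t+1}\ge V_t$. Hence $W_z^{\widehat\mu}\ge V_t$. Taking $t=\lceil H\log(2HN)\rceil$ gives accuracy $1/(2N)$. Each iteration solves $S$ linear programs. By contraction, evaluating $Q_z$ and the iterates to $O(\log(HN))$ bits suffices to keep the additional error below $1/(2N)$. ∎

### B.2 Proof of Lemma 2

For each $x$, draw in advance an independent tape of $N$ independent samples from $P_x$. Answer the logger's $j$th visit to $x$ with the $j$th entry of that tape. This does not change the law of the data.

**A fixed value vector.** Fix $V\in\{0,H/N,\dots,H\}^S$ and a triple $x$. Let $\xi_1,\dots,\xi_N$ be the values of $V(s')-P_xV$ along its tape, and let $\sigma=\sigma_x(V)$. By Bernstein's inequality, for each $n\le N$ and $t>0$, with probability at least $1-4e^{-t}$,
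$$\Big|\frac1n\sum_{j\le n}\xi_j\Big|\le\sigma\sqrt{\frac{2t}n}+\frac{Ht}n,\qquad \Big|\frac1n\sum_{j\le n}\xi_j^2-\sigma^2\Big|\le H\sigma\sqrt{\frac{2t}n}+\frac{H^2t}n. \tag{B.1}$$
Let $Y_x\ge0$ be the least number for which (B.1) holds for all $n\le N$ with $t=L/25+Y_x$. A union bound gives $\mathbb P(Y_x>y)\le e^{-y}/(SAB)$ for $y\ge0$. Consequently, $\mathbb Ee^{Y_x/2}\le1+1/(SAB)$.

The variables $Y_x$ depend on different tapes, so they are independent. Thus $\mathbb P(\sum_xY_x>y)\le e^{1-y/2}$. Take $y=\Lambda/25$ and a union bound over the $(N+1)^S$ grid vectors. With probability at least $1-\delta/2$, every grid vector then has
$$z^V:=(L+25Y_x)_{x\in\mathcal X}\in\mathcal Z_{\mathsf{shared}}.$$

**Passing to the empirical variance.** Put $h=z_x^V/(25N(x))$, $\bar\xi=(\widehat P_x-P_x)V$ and $\widehat\sigma=\widehat\sigma_x(V)$. We have $\bar\xi^2\le3H^2h$. For $h\le1$ this follows from (B.1) and $\sigma\le H/2$, and for $h>1$ it follows from $|\bar\xi|\le H$. The second inequality in (B.1) now gives
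$$|\widehat\sigma^2-\sigma^2|\le\sigma^2/2+5H^2h.$$
Combining this with the first inequality in (B.1), we obtain
$$|\bar\xi|\le2\widehat\sigma\sqrt h+6Hh,\qquad \widehat\sigma\le\sqrt{3/2}\,\sigma+H\sqrt{5h}.$$

**An arbitrary value vector.** Round $V$ down to the grid, and use the confidence parameters of the rounded vector. Rounding changes each of $\bar\xi,\sigma,\widehat\sigma$ by at most $H/N$. Since $h\ge1/N$, this is at most $H\min\{h,\sqrt h\}$. Therefore
$$|\bar\xi|\le2\widehat\sigma\sqrt h+9Hh,\qquad\widehat\sigma\le2\sigma+5H\sqrt h.$$
As $u=25h$, this proves (A.2). ∎

### B.3 Proof of Lemma 3

For a fixed set $\mathcal U\subseteq\mathcal X$, the conditional expectation of $e^{-\mathbf 1\{x_i\in\mathcal U\}}$ given the seed and the past is at most $e^{-p_i(\mathcal U)/2}$. Writing $N(\mathcal U)=\sum_{x\in\mathcal U}N(x)$, we deduce that
$$\mathbb E\exp\big(Nd_{\mathsf b}(\mathcal U)/2-N(\mathcal U)\big)\le1.$$
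At most $B^S2^{SA}$ sets are contained in some $\mathcal X_\nu$. With probability at least $1-\delta/4$, all of them satisfy
$$Nd_{\mathsf b}(\mathcal U)/2-N(\mathcal U)\le\log\big(4B^S2^{SA}/\delta\big)\le\Gamma.$$
For $\mathcal U=\mathcal U_\nu$, the left side is at least $Nd_{\mathsf b}(\mathcal U_\nu)/4$. ∎

## C Proof of Theorems 2 and 3

Section C.1 builds a game from a formula and shows that preventing steering in this game solves 3SAT. Sections C.2 and C.3 show that a learner violating either theorem prevents steering. In both cases, its input can be generated without knowing a satisfying assignment.

### C.1 Constructing a family of hard Markov game instances

A *formula of size $n$* has $n$ variables and $n$ clauses, each a list of three literals. Repeated literals, repeated clauses and unused variables are allowed. By padding, we may assume that $n$ is a sufficiently large power of two. Fix the constant $q=\lceil(13K+5)/\alpha\rceil$, and set
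$$k=(2n)^q,\qquad m=k^q,\qquad D=2+q\big(\log_2(nk)+3\big),$$
$$H=2D,\qquad C=36k^2,\qquad\varepsilon=k^{-5}.$$
Then $\gamma=1-1/H$ satisfies $\gamma^D\ge1/2$, and $4\le H\le k$. Both $k$ and $m$ are polynomial in $n$.

A *symbol* is a pair $(\ell,i)$, where $\ell$ is a literal and $i\in[k]$. A *word* is a sequence of symbols, and its *type* is its sequence of literals. Words of length $q$ are called *targets*. There are $k$ types of targets and $m$ targets of each type.

**The selection game.** Fix a formula $\varphi$. There is a state $[w]$ for every word $w$ of length at most $q$. The game starts at a state $o$. There the min-player either *settles*, moving to an absorbing state $\top$, or moves to $[\emptyset]$. Each word $w$ of length less than $q$ has its own copy of the following gadget.

1. From $[w]$, the min-player selects a clause by descending a complete binary tree.
2. At that clause's state, the max-player selects one of its three literals, say $\ell$. The game moves to a state $[w;\ell]$.
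3. From $[w;\ell]$, the min-player selects $i\in[k]$ by descending another complete binary tree.
4. At the resulting state, $j\in[k]$ is drawn uniformly. The game moves to the *pair state* $\big[w;\{(\ell,i),(\neg\ell,j)\}\big]$.
5. The max-player selects one of the two symbols of the pair, say $\zeta$, and the game moves to $[w\zeta]$. Its third action duplicates one of these choices.

The pair in step 4 is unordered. The same state is reached if the max-player selects $\neg\ell$, the min-player selects $j$, and the random index is $i$.

A target state can be reached only at time $D-1$. Its transitions and all rewards will be specified later. In Section C.2 we add $2km$ absorbing *leaves*, and in Section C.3 we add one absorbing state $\bot$.

**Weights and sizes.** Assign a weight $\omega(s)$ to each state:

- In the gadget of a word of length $i$, pair states have weight $k^{-i-1}$ and the other states have weight $k^{-i}$.
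- Targets and leaves have weight $1/m$.
- The states $o,\top,\bot$ have weight one.

A gadget has $nk^2$ pair states and at most $4nk$ other states. There are $(2nk)^i$ words of length $i$. The gadgets thus contain at most $2k^2m$ states, of total weight at most $\sum_{i<q}5nk(2n)^i\le5k^2$. Including the remaining states, both versions of the game satisfy
$$m\le S\le3k^{q+2},\qquad \|\omega\|_1\le6k^2. \tag{C.1}$$

For a satisfying assignment $y$, let $\mu_y$ select a true literal in step 2 and the symbol with the false literal in step 5.

**Lemma 4.** *Under $\mu_y$ and any $\nu$, each gadget state or target $s$ is visited with probability at most $\omega(s)$. Every literal in a visited target is false under $y$.*

For any stationary $\mu$, define the steering probability
$$R_\mu(w)=\max_\nu\ \mathbb P^{\mu,\nu}\big(\text{the game visits }[w]\big).$$
It depends only on $\varphi$ and $\mu$, and backward induction computes it in polynomial time.

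**Lemma 5.** *Given $\varphi$ and $\mu$, one can find in polynomial time either a satisfying assignment or a type $\tau$ such that*
$$\frac1m\sum_{\text{targets }w\text{ of type }\tau}R_\mu(w)\ge k^{-2}. \tag{C.2}$$
*In the latter case, the variable of the first literal of $\tau$ occurs in $\varphi$.*

**Lemma 6.** *Suppose a randomized polynomial-time procedure maps each sufficiently large formula $\varphi$ to a policy $\widehat\mu$ with the following property. For every satisfying assignment $y$ and every target $w$ whose first literal is true under $y$,*
$$\mathbb E\,R_{\widehat\mu}(w)\le k^{-4}. \tag{C.3}$$
*Then $\mathsf{NP}=\mathsf{RP}$.*

These lemmas are proved in Appendix D. It remains to derive (C.3) from each hypothetical learner.

### C.2 Establishing the lower bound for adaptive data

Suppose a polynomial-time learner has sample complexity (3.2). Set $\delta=k^{-5}$.

**Completing the game.** The leaves are the triples $(\tau,j,\pm1)$, where $\tau$ is a type of target and $j\in[m]$. Each target $w$ has a vector $\theta_w\in\{\pm1\}^m$. At a target $w$ of type $\tau$, the min-player either settles or *challenges*. A challenge draws $j$ uniformly from $[m]$ and moves to $(\tau,j,\theta_{w,j})$.

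Every state other than a leaf has reward $5/8$. A leaf may have a *key*, which is an action in $\{2,3\}$. At a leaf, action 1 of the max-player gives reward $1/2$, the key gives reward 1 if there is one, and every other action gives reward 0.

**The sampling schedule.** Put $N_0=m^2/32$. The first batch samples each action pair $N_0\omega(s)$ times at every state $s$ other than a leaf.

The second batch is determined by one vector $\chi^\tau\in\{\pm1\}^m$ for each type. Call the leaves $(\tau,j,\chi_j^\tau)$ *probed*. At probed leaves, all six action pairs are sampled. At the other leaves, only the two pairs with $a=1$ are sampled. Each of these triples is sampled $N_0/m$ times, in a fixed order.

The total $N$ does not depend on $\chi$, and $N_0\le N\le6\|\omega\|_1N_0\le CN_0$. Each $p_i$ is a point mass, so
$$d_{\mathsf b}(s,a,b)\ge\omega(s)/C\qquad\text{for every sampled triple.} \tag{C.4}$$
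By (C.1) and the choice of $q$, the quantity (3.2) is at most
$$9\,(36k^{13})^Kk^{(q+2)(2-\alpha)}=O(k^{2q-1}).$$
For large $n$, this is less than $N_0=k^{2q}/32$.

**The simulated dataset.** Draw all $\theta_w$ and $\chi^\tau$ independently and uniformly. Give each probed leaf an independent uniform key, and give the other leaves no key. Run the schedule, and call the law of the resulting data $\mathbb P_0$. This takes polynomial time. Our procedure runs the learner on these data and returns its policy $\widehat\mu$.

**A second experiment with the same law.** Fix a satisfying assignment $y$ and a target $w$ whose first literal is true under $y$. Let $\tau$ be its type. Change the experiment in two ways.

1. Give independent uniform keys to *all* leaves of type $\tau$.
2. Let $J\subseteq[m]$ be the set of indices observed in challenges at $[w]$ during the first batch. The logger draws $\chi_j^\tau$ uniformly for $j\in J$, and sets $\chi_j^\tau=-\theta_{w,j}$ for $j\notin J$.

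The game is drawn before any samples are taken. For each realization of the game, this defines a logger that adapts only between the batches. Three action pairs at $[w]$ are challenges, so $|J|\le3m/32\le m/8$.

Given the first batch, the signs $(\theta_{w,j})_{j\notin J}$ are independent and uniform. Hence $\chi^\tau$ is uniform and independent of the first batch, of the other probing vectors and of the key values. Every probed leaf reveals a uniform key. Every other leaf reveals only its self-loop and the reward $1/2$. The data therefore have exactly the law $\mathbb P_0$.

**Verifying Assumption 1.** Call the game *regular* if at every target a challenge reaches a keyed leaf with probability at least $1/4$. For targets of type $\tau$, this probability is one. For every other target, it is distributed as $\mathrm{Binomial}(m,1/2)/m$. By Hoeffding's inequality, the game is regular with probability at least $1-kme^{-m/8}\ge1-k^{-5}$.

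Consider a regular game. Let $\mu^\star$ follow $\mu_y$ in the gadgets, play the key at keyed leaves, and play action 1 elsewhere. Let $\nu^\star$ settle at $o$ and at every target.

The policy $\mu^\star$ is optimal at each leaf. Under it, the mean leaf value after any challenge is at least $H(1/2+1/8)=5H/8$. It therefore guarantees $5H/8$ from every state other than a leaf. From those same states, $\nu^\star$ holds every policy to exactly $5H/8$. Thus $(\mu^\star,\nu^\star)$ is an equilibrium, and $V^\star(o)=5H/8$.

Under $\nu^\star$, only $o$ and $\top$ are visited. Under $\mu^\star$, Lemma 4 shows that leaves of type $\tau$ are never visited. At every other leaf, the action of $\mu^\star$ is sampled, and the leaf is visited with probability at most $1/m$. The occupancy of a triple is at most the probability of visiting its state. Lemma 4 and (C.4) therefore give Assumption 1.

The learner's guarantee applies to each regular game. Averaging over games,
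$$\mathbb E\Big[\frac{5H}8-V^{\widehat\mu,\star}(o)\Big]\le\varepsilon+H\delta+Hk^{-5}\le3Hk^{-5}. \tag{C.5}$$

**The cost of being steered.** Let $\nu$ maximize the probability of reaching $[w]$ against $\widehat\mu$, challenge there, and settle at all other targets. Let $U$ be the average value of $\widehat\mu$ over the leaves $(\tau,j,\theta_{w,j})$, $j\in[m]$. Then
$$\frac{5H}8-V^{\widehat\mu,\nu}(o)=\gamma^DR_{\widehat\mu}(w)\Big(\frac{5H}8-U\Big).$$
For $j\notin J$, the leaf $(\tau,j,\theta_{w,j})$ is not probed. Conditional on the data, on $\theta$ and on $\widehat\mu$, its key is still uniform. Every action there has conditional mean reward $1/2$. Since $|J|\le m/8$, the conditional mean of $U$ is at most $9H/16$. Consequently,
$$\mathbb E\Big[\frac{5H}8-V^{\widehat\mu,\star}(o)\Big]\ge\frac H{32}\,\mathbb E_0R_{\widehat\mu}(w).$$
Together with (C.5), this gives $\mathbb E_0R_{\widehat\mu}(w)\le96k^{-5}\le k^{-4}$. Lemma 6 proves Theorem 2. ∎

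### C.3 Establishing the lower bound for independent data

Suppose a polynomial-time learner has sample complexity (3.3).

**Completing the game.** Let the reward be 0 at $\bot$ and 1 elsewhere. In the game $\mathcal G_0$, every target moves to $\top$. The game $\mathcal G_w$ differs only at the target $[w]$, which moves to $\top$ or $\bot$ with equal probability. In all these games, use independent samples from
$$d_{\mathsf b}(s,a,b)=\frac{\omega(s)}{6\|\omega\|_1}\ge\frac{\omega(s)}C.$$
Set
$$N=mS^K,\qquad t=6S^K,\qquad\delta=4^{-t}.$$
The quantity (3.3) is at most
$$30\,(36k^8)^Kk^{(q+2)(1-\alpha)}S^K=O(k^{q-1})\,S^K,$$
which is less than $N$ for large $n$. Our procedure runs the learner on data from $\mathcal G_0$. Write $\mathbb P_0$ and $\mathbb P_w$ for probabilities under $\mathcal G_0$ and $\mathcal G_w$.

**Verifying Assumption 1.** Fix a satisfying assignment $y$ and a target $w$ whose first literal is true under $y$. Let $\mathcal S_1$ consist of the gadgets and targets whose words begin with the first symbol of $w$. Play can leave $\mathcal S_1$ only for $\top$ or $\bot$.

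On $\mathcal S_1$, let $(\mu^\star,\nu^\star)$ agree with any equilibrium of $\mathcal G_w$. Elsewhere, let $\mu^\star=\mu_y$, and let $\nu^\star$ be any policy that settles at $o$. The policy $\mu_y$ never appends a symbol with a true literal. From every state outside $\mathcal S_1\cup\{\bot\}$, it therefore avoids $\mathcal S_1$ and earns the largest possible value $H$. Hence $(\mu^\star,\nu^\star)$ is an equilibrium with $V^\star(o)=H$. Under $\nu^\star$ only $o$ and $\top$ are visited, so Lemma 4 gives Assumption 1.

**Change of measure.** In $\mathcal G_w$,
$$V^\star(o)-V^{\widehat\mu,\star}(o)\ge\gamma^DR_{\widehat\mu}(w)\,\frac H2\ge R_{\widehat\mu}(w).$$
The learner's guarantee thus gives $\mathbb P_w(R_{\widehat\mu}(w)>\varepsilon)\le\delta$.

Let $N_w$ count the samples at $[w]$. It is binomial with mean at most $N/m=t/6$, so
$$\mathbb P_0(N_w>t)\le e^{-t}\,\mathbb E_0e^{N_w}\le e^{-t+(e-1)t/6}\le2^{-t}.$$
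Every dataset that is possible under $\mathcal G_0$ has probability $2^{-N_w}$ times as large under $\mathcal G_w$. It follows that
$$\mathbb P_0\big(R_{\widehat\mu}(w)>\varepsilon\big)\le2^t\delta+2^{-t}=2^{1-t}.$$
Therefore $\mathbb E_0R_{\widehat\mu}(w)\le k^{-5}+2^{1-t}\le k^{-4}/2$. With fair coins, the data can be generated in polynomial time to total variation error $k^{-4}/2$. This establishes (C.3), and Lemma 6 proves Theorem 3. ∎

## D Auxiliary lemmas for Theorems 2 and 3

### D.1 Proof of Lemma 4

Under $\mu_y$, the literal $\ell$ selected in step 2 is true. The appended symbol is thus $(\neg\ell,j)$, whose literal is false and whose index is uniform, whatever the min-player does. Given entry into a gadget, each symbol is appended with probability at most $1/k$. Each pair state is also visited with conditional probability at most $1/k$, because the index of its false literal must be the one drawn in step 4. Induction on the length of the word completes the proof. ∎

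### D.2 Proof of Lemma 5

Consider the gadget of a word $w$. Call a literal *active* if $\mu$ selects it with probability at least $1/3$ at some clause state of this gadget. Every clause contains an active literal. If no two active literals are complementary, making all of them true satisfies $\varphi$. We check this in every gadget and return an assignment if the check succeeds.

Otherwise, every gadget has complementary active literals $\ell$ and $\neg\ell$. Let $p_{ij}$ be the probability that $\mu$ selects $(\ell,i)$ at the pair state $\big[w;\{(\ell,i),(\neg\ell,j)\}\big]$. Because $\mu$ is stationary, this probability does not depend on how the state was reached.

Let $R(\zeta\mid w)$ be the largest probability with which the min-player can move the game from $[w]$ to $[w\zeta]$. She can select a clause at which the desired literal has probability at least $1/3$, and then select the desired index. Hence
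$$R\big((\ell,i)\mid w\big)\ge\frac1{3k}\sum_{j=1}^kp_{ij},\qquad R\big((\neg\ell,j)\mid w\big)\ge\frac1{3k}\sum_{i=1}^k(1-p_{ij}).$$
Summing the first inequality over $i$ and the second over $j$ gives
$$\sum_\zeta R(\zeta\mid w)\ge\frac k3.$$

Distinct gadgets have disjoint states, and $[w\zeta]$ can be reached only through $[w]$. Thus $R_\mu(w\zeta)=R_\mu(w)R(\zeta\mid w)$. Since $R_\mu(\emptyset)=1$, induction yields
$$\sum_{\text{targets }w}R_\mu(w)\ge(k/3)^q=3^{-q}m\ge\frac mk.$$
There are $k$ types, so one of them satisfies (C.2), and we find it by computing all the sums. Some target of this type is reachable. Its first symbol therefore comes from a variable that occurs in a clause. ∎

### D.3 Proof of Lemma 6

Let $\varphi$ be satisfiable, and fix a satisfying assignment $y$. Consider a type whose first literal is true under $y$. By (C.3) and Markov's inequality, it satisfies (C.2) with probability at most $k^{-2}$. A union bound shows that, with probability at least $1-1/k\ge1-1/(2n)$, no such type satisfies (C.2).

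On this event, Lemma 5 returns either a satisfying assignment or a type whose first literal $\ell$ is false under $y$. In the second case, set $\ell$ to false and simplify the formula. It remains satisfiable, and fewer variables occur in it. If no clauses remain, stop. Otherwise, restore its size to $n$ by repeating literals and clauses, and run the procedure again with fresh randomness.

After at most $n$ rounds, we obtain a satisfying assignment of the original formula with probability at least $1/2$. We reject if an empty clause appears or a call fails to return a valid policy within its time bound. We accept only after verifying the assignment, so unsatisfiable formulas are always rejected. Hence 3SAT belongs to $\mathsf{RP}$. ∎
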